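# The approximation threshold of set cover for random matrices with arbitrary probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set cover for a random $m\times n$ (0,1)-matrix whose entries are independent and equal 1 with arbitrary probabilities $p_{ij}\le 1-\sigma$. Put $B=(\ln n)/\sigma$. We give a polynomial time algorithm, which uses $\sigma$ but not the $p_{ij}$, whose approximation ratio is at most $\ln B+O(\ln\ln B)$ with high probability. Unless $NP\subseteq BPP$, this is optimal up to the $O(\ln\ln B)$ term for every efficiently computable $\sigma\ge n^{-O(1)}$ bounded away from 1. For fixed $\sigma$ the threshold is therefore $\ln\ln n$. The greedy algorithm does not attain it. For fixed $\sigma$, unit costs and $m\le n$, its ratio under the worst choice of probabilities is $(1+\lambda+o(1))\ln\ln n$, where $\lambda=\ln(1/\sigma)/(1-\sigma)>1$.

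## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ (0,1)-matrix whose columns have positive rational costs $\mathbf c=(c_1,\dots,c_n)$. Column $j$ covers row $i$ if $a_{ij}=1$. A set of columns is a *cover* if it covers all rows, and $A$ is *feasible* if a cover exists. The least cost of a cover and the least cost of a fractional cover are

$$C(A)=\min\{\mathbf{cx}: A\mathbf x\ge\mathbf 1,\ \mathbf x\in\{0,1\}^n\},\qquad q(A)=\min\{\mathbf{cx}: A\mathbf x\ge\mathbf 1,\ \mathbf x\in[0,1]^n\}.$$

The *ratio* of an algorithm on $A$ is the cost of its cover divided by $C(A)$. For unit costs, the *greedy algorithm* repeatedly takes a column that covers the most uncovered rows.

The worst case is well understood. The greedy ratio is at most $1+\ln m$, by results of Johnson [11], Lovász [13] and, with costs, Chvátal [7]; see also Slavík [17]. Feige [9] showed that $\ln m$ is the threshold for efficient algorithms, and Dinur and Steurer [8] weakened his complexity assumption to $P\ne NP$. Trevisan [19] proved the corresponding result for columns with a bounded number of 1's.

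Matrices with independent entries and one common probability $p$ were studied in [20, 12, 18, 2]. Kuzjurin [12] proved that the greedy ratio tends to 1 if $p$ is bounded away from 1, $\ln m=o(np)$, and

$$\ln\ln n=o(\ln mp).\tag{1}$$

He also showed that $C(A)/q(A)$ then has order $\ln mp$. Arpino, Dmitriev and Grometto [2] obtained estimates up to constant factors that include sparser matrices. Maximum coverage in a related model is treated in [3].

In the last section of [12], Kuzjurin proposed to extend the analysis to arbitrary probabilities $p_{ij}$. He proved a lower bound on $C(A)$ when they depend only on the row. Some restriction is needed here, since the case $p_{ij}\in\{0,1\}$ is the worst case. We assume only that

$$\text{the } a_{ij}\text{ are independent},\qquad \mathbf P\{a_{ij}=1\}=p_{ij}\le p=1-\sigma,\qquad 0<p<1,\tag{2}$$

and that the costs are fixed before $A$ is drawn. Throughout, $n\ge2$ and

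$$\ell=\ln(1/\sigma),\qquad \lambda=\ell/p,\qquad\text{so that}\quad 1<\lambda\le1+\ell .$$

Model (2) includes every matrix obtained from an arbitrary instance by erasing each 1 independently with probability $\sigma$. Reichman and Shinkar [16] showed that coloring, independent set and vertex cover essentially keep their worst case hardness under such erasures. The model differs from stochastic covering [10], where the distribution is known and the matrix is hidden. Our algorithm sees $A$, does not know the $p_{ij}$, and is compared with the optimum for that same $A$.

In this paper we determine how well set cover can be approximated under (2). In Section 3 we find, with high probability, a cover of cost at most

$$(1+\varepsilon)\lambda\,C(A)+(\ln\ln n+O_\varepsilon(1))\,q(A).\tag{3}$$

For fixed $\sigma$ the ratio is thus $\ln\ln n+O(1)$, whatever the number of rows. If $p\to0$ and $C(A)/q(A)$ grows faster than $\ln\ln n$, the cover is almost minimum. So condition (1), read as a condition on the integrality gap, suffices for arbitrary small probabilities.

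In Section 4 we show, assuming $NP\not\subseteq BPP$, that for fixed $p$ neither of the leading coefficients $\lambda$ and $\ln\ln n$ in (3) can be lowered. We also show that the threshold is $(1+o(1))\ln((\ln n)/\sigma)$ down to polynomially small $\sigma$. In Section 5 we find the asymptotic ratio of the greedy algorithm for fixed $p$, unit costs and $m\le n$. It is more than twice the threshold.

## 2. Uncovered rows of a random matrix

We identify a set of columns with its indicator vector. Let $b_i$ be the least cost of a column covering row $i$; for a zero row put $b_i=\max_j c_j$. Define

$$\varphi(x)=\frac{1-e^{-\ell x}}{p},\qquad F(\mathbf v)=\sum_{i=1}^m b_i\prod_{j=1}^n\bigl(1-a_{ij}\varphi(v_j)\bigr),\qquad \mathbf v\in[0,1]^n .$$

The function $\varphi$ is increasing and concave, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'(0)=\lambda$. For a set $S$, the value $F(S)$ is the sum of $b_i$ over the rows that $S$ misses. Thus $F$ is the multilinear extension of this set function (see [5]), composed with $\varphi$.

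**Lemma 1.** $F$ is nonnegative and nonincreasing. It is convex on every segment of the cube that has a nonnegative direction vector.

**Proof.** On such a segment every factor is nonnegative, nonincreasing and convex. Functions of one variable with these three properties are closed under sums and products. ∎

In general $F$ is not convex. The next lemma shows that under (2) it is close to a convex function.

**Lemma 2.** With probability at least $1-3n^{-2}$ there is a finite sum

$$\Phi(\mathbf v)=\sum_\omega\alpha_\omega e^{-\mathbf w_\omega\mathbf v},\qquad \alpha_\omega\ge0,\quad \mathbf w_\omega\ge\mathbf 0,$$

such that for all $\mathbf v\in[0,1]^n$ and all $0<\eta\le1$,

$$|F(\mathbf v)-\Phi(\mathbf v)|\le\eta\Phi(\mathbf v)+5\eta^{-1}\lambda\,(\mathbf{cv})\ln n .\tag{4}$$

**Proof.** Let $X$ be a sum of independent (0,1)-variables, with mean $\mu$. Bernstein's inequality states that $\mathbf P\{|X-\mu|>x\}\le2\exp\{-x^2/(2\mu+2x/3)\}$. For $x=\eta\mu+5L/\eta$ we have $x^2\ge20\mu L$ and $x^2\ge5Lx$, so $x^2\ge 4L(2\mu+2x/3)$. Apply the inequality at the least positive $x$ with this last property. This gives

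$$\mathbf P\{|X-\mu|>\eta\mu+5L/\eta\ \text{ for some }\eta\in(0,1]\}\le2e^{-4L}.\tag{5}$$

Order the columns so that $0=c_0<c_1\le\dots\le c_n$, and put $\Delta_t=c_t-c_{t-1}$. Let $R_t$ be the set of rows with no 1 in columns $1,\dots,t-1$, and let $S_t=S\cap\{t,\dots,n\}$. Since $b_i=\sum_{t:\,i\in R_t}\Delta_t$,

$$F(S)=\sum_t\Delta_t\sum_{i\in R_t}\prod_{j\in S_t}(1-a_{ij}).$$

Define $u(S)$ by the same formula with $p_{ij}$ in place of $a_{ij}$, keeping the sets $R_t$.

Given the first $t-1$ columns, the $t$-th inner sum of $F(S)$ is a sum of independent (0,1)-variables. Its mean is the $t$-th inner sum of $u(S)$, and the two are equal if $S_t$ is empty. Apply (5) with $L=|S_t|\ln n$ to every $t$ and every nonempty $S_t$. The total failure probability is at most $2n((1+n^{-4})^n-1)\le3n^{-2}$. Since $\sum_t\Delta_t|S_t|=\mathbf cS$, outside the failure event we have

$$|F(S)-u(S)|\le\eta u(S)+5\eta^{-1}(\mathbf cS)\ln n\qquad\text{for all }S\text{ and }\eta.\tag{6}$$

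Now fix $A$ and average (6) over a random set $S$ containing each $j$ independently with probability $\varphi(v_j)\le\lambda v_j$. The mean of $F(S)$ is $F(\mathbf v)$. Let $\Phi(\mathbf v)$ be the mean of $u(S)$. It is a nonnegative combination of products of the factors

$$1-p_{ij}\varphi(v_j)=\Bigl(1-\frac{p_{ij}}p\Bigr)+\frac{p_{ij}}p\,e^{-\ell v_j}.$$

Since $p_{ij}\le p$, it has the required form. ∎

## 3. The algorithm: integral and fractional covers

**Theorem 1.** There are an absolute constant $K$ and a deterministic algorithm with the following properties. Its input is $A$, $\mathbf c$ and rational numbers $p$ and $0<\varepsilon\le1$. Its running time is polynomial in the input length and $1/\varepsilon$. Under (2), with probability at least $1-3n^{-2}$, either $A$ is infeasible or the algorithm returns a cover of cost at most

$$(1+\varepsilon)\lambda\,C(A)+\bigl(\ln\ln n+7\ln(1/\varepsilon)+K\bigr)q(A).$$

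Taking $\varepsilon$ of order $1/\lambda$ and using $q(A)\le C(A)$, we obtain the following.

**Corollary 1.** With the same probability, either $A$ is infeasible or the ratio is at most

$$\ln\frac{\ln n}{\sigma}+7\ln\Bigl(1+\ln\frac1\sigma\Bigr)+O(1).$$

Since $\lambda\to1$ as $p\to0$, we also have the following.

**Corollary 2.** Let $p\to0$ as $n\to\infty$. Suppose that $A$ is feasible with probability tending to 1, and that $q(A)\ln\ln n/C(A)\to0$ in probability. Then for each fixed $\varepsilon$ the ratio is at most $1+2\varepsilon$ with probability tending to 1.

The algorithm looks for a cheap point at which $F$ is small. Such a point is rounded by the alteration method [1].

**Lemma 3.** Given a feasible $A$, a point $\mathbf z\in[0,1]^n$ and $\kappa\ge0$, one can find with polynomially many operations a cover of cost at most

$$\sum_jc_j\varphi(z_j)+\kappa q(A)+e^{-\kappa}F(\mathbf z).$$

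**Proof.** Let $\mathbf x$ be an optimal fractional cover. Put each $j$ into $S$ independently with probability $1-(1-\varphi(z_j))e^{-\kappa x_j}\le\varphi(z_j)+\kappa x_j$. Since $A\mathbf x\ge\mathbf1$, we have $\mathbf EF(S)\le e^{-\kappa}F(\mathbf z)$. The method of conditional expectations finds a set $S$ for which $\mathbf cS+F(S)$ is at most the stated value. Add a cheapest covering column for each row that $S$ misses. ∎

We cannot minimize $\Phi$ directly, because it is unknown. Also, (4) compares values and not gradients. We shall show, however, that after a suitable small dilation of the current point, the gradient of $F$ separates that point from a minimum cover. The alternation of rounding and cutting, with large coordinates set aside, follows Carr et al. [6]. The choice of the dilation is modelled on Borel's growth lemma.

Fix $0<\varepsilon\le1/2$ and a number $\beta\ge C(A)$. Put

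$$\theta=\frac\varepsilon8,\qquad\delta=\frac{\varepsilon\theta}{16},\qquad\eta=\frac{\theta\delta}{17},\qquad M=\frac{15\lambda\beta\ln n}{\eta^2}.$$

Then (4) gives

$$|F-\Phi|\le\eta(\Phi+M)\quad\text{at all points of the cube of cost at most }3\beta.\tag{7}$$

Minima and positive parts of vectors are taken coordinatewise.

**Lemma 4.** Let $A$ be feasible, let (4) hold, and let $\mathbf v^*$ be a minimum cover. Suppose that $\mathbf v\in[0,1]^n$, $\mathbf{cv}\le\beta$ and $F(\min\{(1+2\varepsilon)\mathbf v,\mathbf 1\})>M$. Then, without knowing $\mathbf v^*$ or $\Phi$, one can find with polynomially many operations a vector $\mathbf r\in[0,1]^n$ such that

$$\mathbf{rv}^*\ge1,\qquad\mathbf{rv}\le1-\varepsilon/3 .$$

**Proof.** It is enough to find $\mathbf g\ge\mathbf 0$ and $\gamma>0$ with $\mathbf{gv}^*\ge\gamma$ and $\mathbf{gv}\le(1-\varepsilon/3)\gamma$. Indeed, $\mathbf v^*$ is a (0,1)-vector, so we may then take $\mathbf r=\min\{\mathbf g/\gamma,\mathbf 1\}$.

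For $t\ge1$ let $\mathbf z(t)=\min\{t\mathbf v,\mathbf 1\}$ and $f(t)=F(\mathbf z(t))$. The proof of Lemma 1 shows that $f$ is convex and nonincreasing. Call $j$ *free* at $t$ if $tv_j<1$. Let $\mathbf g(t)$ equal $-\nabla F(\mathbf z(t))$ on the free coordinates and zero on the others. Then $D(t)=\mathbf g(t)\mathbf v$ is minus the right derivative of $f$, so $D$ is nonincreasing. Put $t_0=1+2\varepsilon$.

*Case 1: $D(t_0)\le f(t_0)/2$.* Let $\mathbf z=\mathbf z(t_0)$, $\mathbf g=\mathbf g(t_0)$ and $\mathbf d=(\mathbf v^*-\mathbf z)_+$. The vector $\mathbf d$ is supported on free coordinates, and $F(\mathbf z+\mathbf d)=0$. By Lemma 1, $\mathbf{gv}^*\ge\mathbf{gd}\ge f(t_0)$. Take $\gamma=f(t_0)$.

*Case 2: $D(t_0)>f(t_0)/2$.* We first find an interval on which $f$ is nearly linear. Put

$$\rho_i=f(t_i)/D(t_i),\qquad t_{i+1}=t_i-2\delta\rho_i,$$

and stop at the first $i$ for which $D(t_{i+1})\le(1+\theta)D(t_i)$. By convexity, $f(t_{i+1})\le f(t_i)+2\delta\rho_iD(t_{i+1})$. So if we do not stop at $i$, then

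$$\rho_{i+1}\le\Bigl(\frac1{1+\theta}+2\delta\Bigr)\rho_i\le(1-\theta/4)\rho_i .$$

Since $\rho_0<2$, the total displacement is at most $16\delta/\theta=\varepsilon$. All points visited therefore lie in $[1+\varepsilon,t_0]$. On this interval $f>M$ and $D\le\lambda n\sum_ib_i\le\lambda nm\beta\le nmM$. Hence $\rho_i\ge1/(mn)$, and we stop after $O(\theta^{-1}\ln(mn))$ steps.

For the final $i$ put $h=\delta\rho_i$, $t=t_i-h$, $f_0=f(t_i)$ and $D_0=D(t_i)$. Then $hD_0=\delta f_0$ and $f_0>M$. Also $D_0\le D\le(1+\theta)D_0$ on $[t-h,t+h]$. It follows that

$$f(t-h)+f(t+h)\le2f(t)+\theta\delta f_0,\qquad f(t-h)+f(t+h)\le3f_0.\tag{8}$$

We now show that $\mathbf g=\mathbf g(t)$ works. Let $\mathbf z=\mathbf z(t)$ and $s=h/t<1$, and define three vectors supported on the coordinates free at $t$:

- $\mathbf d^+=(\mathbf v^*-\mathbf z)_+$;
- $\mathbf d^-$ is the restriction of $(\mathbf z-\mathbf v^*)_+$ to the free coordinates;
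- $\mathbf v'$ is the restriction of $\mathbf v$ to the free coordinates.

Coordinate by coordinate we have

$$s\mathbf d^-\le h\mathbf v',\qquad\mathbf z-\mathbf d^-+\mathbf d^+\ge\mathbf v^*,\qquad\mathbf z\pm h\mathbf v'\ge\mathbf z(t\pm h).\tag{9}$$

For $\mathbf w\ge\mathbf 0$ put $W^\pm=\mathbf{wd}^\pm$ and $V=h\,\mathbf{wv}'$, so that $0\le sW^-\le V$. The inequality $x^s\le1+x$ gives

$$e^{-sW^+}=e^{-sW^-}\bigl(e^{W^--W^+}\bigr)^s\le e^{-sW^-}+e^{W^--W^+}.$$

Therefore

$$e^{sW^-}+e^{-sW^+}\le e^V+e^{-V}+e^{W^--W^+}.$$

Take $\mathbf w=\mathbf w_\omega$, multiply by $\alpha_\omega e^{-\mathbf w_\omega\mathbf z}$ and sum over $\omega$. As $\Phi$ is nonincreasing on $\mathbb R^n$, (9) yields

$$\Phi(\mathbf z-s\mathbf d^-)+\Phi(\mathbf z+s\mathbf d^+)\le\Phi(\mathbf z(t-h))+\Phi(\mathbf z(t+h))+\Phi(\mathbf v^*).$$

These five points lie in the cube and cost at most $3\beta$. By (7), (8) and $F(\mathbf v^*)=0$,

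$$\begin{aligned}
F(\mathbf z-s\mathbf d^-)+F(\mathbf z+s\mathbf d^+)&\le\frac{1+\eta}{1-\eta}\bigl(f(t-h)+f(t+h)+3\eta M\bigr)+2\eta M\\
&\le f(t-h)+f(t+h)+17\eta f_0\\
&\le2f(t)+2\theta hD_0 .
\end{aligned}$$

By Lemma 1, the left side is at least $2f(t)+s\,\mathbf g(\mathbf d^--\mathbf d^+)=2f(t)+s\,\mathbf g(\mathbf z-\mathbf v^*)$. Since $\mathbf{gz}=tD(t)$ and $D_0\le D(t)$, we obtain

$$\mathbf{gv}^*\ge(1-2\theta)\,tD(t)\ge(1-\varepsilon/4)(1+\varepsilon)D(t)\ge(1+\varepsilon/2)D(t).$$

Take $\gamma=(1+\varepsilon/2)D(t)$. Then $\mathbf{gv}=D(t)\le(1-\varepsilon/3)\gamma$. ∎

**Proof of Theorem 1.** Suppose that $A$ is feasible and (4) holds, and let $\varepsilon\le1/2$. We have $\max b_i\le C(A)\le m\max b_i$. So by trying $O(\varepsilon^{-1}\ln(2m))$ values we may assume that $C(A)\le\beta\le(1+\varepsilon)C(A)$. A run that exceeds the step bounds proved here is abandoned, and the cheapest cover found is returned.

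We use the relaxation method [15] on the convex set $\mathcal K=\{\mathbf v\in[0,1]^n:\mathbf{cv}\le\beta\}$, which contains $\mathbf v^*$. Start with $\mathbf v=\mathbf 0$. While Lemma 4 applies, replace $\mathbf v$ by the Euclidean projection of $\mathbf v+\frac{\varepsilon}{3n}\mathbf r$ onto $\mathcal K$. Each step decreases $\|\mathbf v-\mathbf v^*\|^2$ by at least

$$2\cdot\frac\varepsilon{3n}\cdot\frac\varepsilon3-\frac{\varepsilon^2}{9n^2}\,n=\frac{\varepsilon^2}{9n}.$$

So after at most $9n^2/\varepsilon^2$ steps the point $\mathbf z=\min\{(1+2\varepsilon)\mathbf v,\mathbf 1\}$ satisfies $F(\mathbf z)\le M$. Apply Lemma 3 with

$$\kappa=\ln\frac M{\varepsilon\lambda\beta}=\ln\ln n+7\ln(1/\varepsilon)+O(1).$$

The cover costs at most $(1+3\varepsilon)\lambda\beta+\kappa q(A)\le(1+6\varepsilon)\lambda C(A)+\kappa q(A)$. It remains to rescale $\varepsilon$.

We described the algorithm in exact arithmetic. The denominators $D(t_i)$ and $\gamma$ are at least $M/2$, and each comparison tolerates a relative error $\theta/10$ at the price of changing the absolute constants. The iterates may be rounded down to a fine grid, which keeps them in $\mathcal K$. Hence polynomially many bits suffice. ∎

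**Remark.** The same lemmas locate $C(A)$ itself. For unit costs, let $L$ be the least size of a nonempty set $S$ with

$$\sum_i\prod_{j\in S}(1-p_{ij})\le20|S|\ln n .$$

This number depends only on the probabilities. Suppose that $A$ is feasible and (6) holds. Taking $\eta=1/2$ shows that every cover satisfies the displayed inequality. Taking $\eta=1$ shows that $F(S)\le45L\ln n$ for a minimizing $S$. By Lemma 3, for $0<\varepsilon\le 1$,

$$L\le C(A)\le(1+\varepsilon)L+q(A)\ln(45\varepsilon^{-1}\ln n).$$

So the first moment bound is asymptotically exact whenever the integrality gap grows faster than $\ln\ln n$.

## 4. Hardness of approximation

In this section costs are unit and $p_{ij}\in\{0,p\}$. An algorithm *achieves* a bound if, for all large $n$ and all such probabilities, the following holds with probability at least $1/2$: either $A$ is infeasible, or the algorithm returns a cover whose size is within the bound.

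**Theorem 2.** Assume that $NP\not\subseteq BPP$.

(a) Let $\sigma=\sigma(n)$ be rational and computable in time polynomial in $n$, with $n^{-O(1)}\le\sigma\le\sigma_0$ for a constant $\sigma_0<1$. Put $B=(\ln n)/\sigma$. There is a constant $K$ such that no randomized polynomial time algorithm achieves $(\ln B-K\ln\ln B)\,C(A)$.

(b) Let $p\in(0,1)$ be a fixed rational number and let $0<\varepsilon<1$. There is $\gamma>0$ such that no randomized polynomial time algorithm achieves $(\lambda-\varepsilon)C(A)+\gamma\,q(A)\ln n$.

Both statements hold even if the algorithm is given the $p_{ij}$.

The reduction is a sampled version of Feige's partition systems [9]. Part (a) uses small sets as in [19] and repeated copies as in [16]. Part (b) compares constant and Poisson covering multiplicities, as in [4].

A *label cover* instance is a bipartite multigraph $(X,Y,E)$ with alphabets $\Sigma,\Sigma'$ and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling of $X$ by $\Sigma$ and of $Y$ by $\Sigma'$ satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to that of $y$. The *value* is the largest fraction of edges satisfied by a labeling.

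**Lemma 5** [14, 8]. Let $(\ln N)^{-8}\le\delta\le1/2$. A 3-CNF formula of size $N$ can be transformed in time $N^{O(1)}$ into a label cover instance with alphabets of size $N^{O(1)}$ and with $\ln|\Sigma|\le\delta^{-O(1)}$. The value is 1 if the formula is satisfiable and at most $\delta$ otherwise. The implied constants are absolute.

This combines two results. Moshkovitz and Raz [14] give graph size $N^{1+o(1)}\delta^{-O(1)}$ and alphabet size $\exp(\delta^{-O(1)})$. This is polynomial when $\delta\ge(\ln N)^{-\alpha}$, for a small constant $\alpha>0$. For smaller $\delta$ use [8, Corollary 1.4], which gives polynomial size and soundness any fixed negative power of $\ln N$. In that range $\ln|\Sigma|=O(\ln N)\le\delta^{-O(1)}$.

Replace each $x\in X$ by $N\deg x$ clones. A *random edge* now means a uniform old edge with its left end replaced by a uniform clone. The value with respect to this distribution is unchanged. The left end is uniform on the new set $X$, and $k=|X|\ge N$. Elements of $X\times\Sigma$ are called *pairs*.

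For an integer $d\ge2$, a *test* is a random set $T$ of pairs defined as follows. Let $y$ be the right end of a random edge. Take $d$ independent random edges $e_r=(x_r,y)$ conditioned on this right end, and a uniform map $\chi:\Sigma'\to\{1,\dots,d\}$. Put

$$T=\{(x_r,a):\ 1\le r\le d,\ \chi(\pi_{e_r}(a))=r\}.$$

**Lemma 6.** (i) If the value is 1, there is a set $S^*$ of $k$ pairs such that each test contains a distinguished member of $S^*$. This member is uniformly distributed on $S^*$.

(ii) Let the value be at most $\delta$, and let $S$ be a multiset of at most $sk$ pairs. For $H>0$ put $\psi=ds/H+d^2H^2\delta$. Then, counting with multiplicity,

$$\mathbf P\{S\cap T=\emptyset\}\ge(1-\psi)(1-1/d)^H,\qquad\mathbf E\,\sigma^{|S\cap T|}\ge(1-p/d)^{ds}-\psi .$$

**Proof.** (i) Let $S^*$ consist of the vertices of $X$ with their labels in a satisfying labeling. If $r$ is the image under $\chi$ of the label of $y$, then $T$ contains the member of $S^*$ at $x_r$. The index $r$ is independent of the edges, so $x_r$ is uniform.

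(ii) Let $S_x$ be the multiset of labels paired with $x$, and put $Z=\sum_r|S_{x_r}|$. Then $\mathbf EZ\le ds$. Say that $r\ne r'$ *collide* if $\pi_{e_r}(S_{x_r})$ meets $\pi_{e_{r'}}(S_{x_{r'}})$.

Label each $x$ by a random member of $S_x$. Label each $y$ by taking a random edge $(x',y)$ at $y$ and projecting a random member of $S_{x'}$. Where this is undefined, use an arbitrary label. This labeling satisfies a random edge with probability at least $H^{-2}\,\mathbf P\{Z\le H\text{ and }r,r'\text{ collide}\}$, and that is at most $\delta$. So with probability at least $1-\psi$ we have $Z\le H$ and no collisions.

Fix edges with no collisions. For $b\in\Sigma'$, let $n_b$ count the members of $S_{x_1},\dots,S_{x_d}$ projected to $b$. They all come from one index $r(b)$, and $\sum n_b\le Z$. Moreover $|S\cap T|\le\sum_bn_bI_b$, where the indicators $I_b$ of the events $\chi(b)=r(b)$ are independent. For $0\le\xi<1$, with $0^0=1$, Jensen's inequality gives

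$$\mathbf E_\chi\,\xi^{|S\cap T|}\ge\prod_b\bigl(\mathbf E\,\xi^{I_b}\bigr)^{n_b}\ge\Bigl(1-\frac{1-\xi}d\Bigr)^Z .$$

For the first assertion take $\xi=0$. For the second take $\xi=\sigma$ and apply Jensen's inequality to $Z$. ∎

**Proof of Theorem 2.** Choose an integer $c_0$ such that $k|\Sigma|\le N^{c_0}$ for all $\delta$ allowed in Lemma 5, and put $n=N^{2c_0}$. The columns are $\sqrt n$ copies of each pair, padded by zero columns. Each of $m$ rows independently draws $t$ independent tests. Put $p_{ij}=p$ if the pair of column $j$ lies in a test of row $i$, and $p_{ij}=0$ otherwise. Draw $A$, run the supposed algorithm, and accept if it returns a cover of size at most $sk$.

We choose the parameters so that a satisfiable formula is accepted with probability at least $1/2-o(1)$, and an unsatisfiable one with probability $o(1)$. This implies $NP\subseteq BPP$.

*Part (a).* Let $B_1=\lfloor\ln n/(4\ln(1/p))\rfloor$. Then $B_1=\Theta(B)$ and $p^{B_1}\ge n^{-1/4}$. For a large constant $K_1$ put

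$$t=1,\quad d=\lfloor\ln B-K_1\ln\ln B\rfloor,\quad s=d-1,\quad H=d^2,\quad\delta=\frac1{2d^7},\quad m=\Bigl\lfloor\frac{kB_1}d\Bigr\rfloor .$$

Since $d=O(\ln N)$, Lemma 5 applies. Also $1-\psi=1/(2d)$.

Suppose that the formula is unsatisfiable. By Lemma 6, a set of at most $sk$ pairs misses a test with probability at least $e^{-d-2}/(2d)$. So it meets all $m$ tests with probability at most $\exp\{-\Omega(kd^{K_1-2})\}$. There are at most $e^k|\Sigma|^{sk}\le\exp\{kd^{O(1)}\}$ such sets. For large $K_1$, the probability that $A$ has a cover of size at most $sk$ is $o(1)$.

Suppose that the formula is satisfiable. Assign each row to its distinguished pair, and split the rows of each pair into as few groups of size at most $B_1$ as possible. There are at most $k+m/B_1\le(1+1/d)k$ groups. A given group is fully covered by some copy of its pair, except with probability at most $\exp\{-n^{1/4}\}$. Thus $C(A)\le(1+1/d)k$ with probability $1-o(1)$. Ratio $d-2$ then gives a cover of size at most $sk$. This proves (a) with $K=K_1+1$.

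*Part (b).* Let $s=\lambda-\varepsilon/2$, so that $e^{-ps}>\sigma$. Choose constants $d$, $H$ and $\delta$, in this order, and rational constants $\sigma<\sigma_1<\sigma_2<1$ such that $(1-p/d)^{ds}-\psi\ge\sigma_2$. Put

$$t=\Bigl\lceil\frac{2\ln n}{\ln(\sigma_2/\sigma_1)}\Bigr\rceil,\qquad m=\lceil\sigma_1^{-t}\rceil=n^{O(1)} .$$

Suppose that the formula is unsatisfiable. A set of at most $sk$ columns, viewed as a multiset $S$ of pairs, misses a given row with probability at least $(\mathbf E\sigma^{|S\cap T|})^t\ge\sigma_2^t$. So it is a cover with probability at most $\exp\{-m\sigma_2^t\}\le e^{-n^2}$. There are at most $2^n$ sets to consider.

Suppose that the formula is satisfiable. Let $\nu$ be the number of different distinguished pairs among the tests of one row. Each successive test repeats an earlier one of these pairs with conditional probability at most $t/k=o(1)$. Hence

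$$\mathbf E\sigma^\nu\le(\sigma+t/k)^t=o(1/m),\qquad\mathbf P\{\nu<t/2\}\le2^t(t/k)^{t/2}=o(1/m).$$

By the first estimate, the first copies of the pairs of $S^*$ form a cover with probability $1-o(1)$. Thus $C(A)\le k$.

By the second estimate and Bernstein's inequality, with probability $1-o(1)$ every row has at least $(t/2)(p\sqrt n/2)$ ones among all copies of $S^*$. Giving each of these copies weight $4/(pt\sqrt n)$ shows that $q(A)\le4k/(pt)=O(k/\ln n)$. For a small constant $\gamma$ we obtain $(\lambda-\varepsilon)C(A)+\gamma q(A)\ln n\le sk$. ∎

## 5. The greedy algorithm with arbitrary probabilities

Costs are again unit. Let $G(A)$ be the size of the greedy cover. The following bounds hold for every way of breaking ties.

**Theorem 3.** Let $0<p<1$ and $\varepsilon>0$ be fixed, and let $n$ be large.

(a) Under (2), for every $m\ge3$, with probability at least $1-3n^{-2}$ either $A$ is infeasible or

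$$G(A)\le(1+\varepsilon)(\ln\ln n+\lambda\ln\ln m)\,C(A).$$

(b) There are $m\le n$ and probabilities $p_{ij}\le p$ such that, with probability tending to 1, $A$ is feasible and

$$G(A)\ge(1-\varepsilon)(1+\lambda)\ln\ln n\cdot C(A).$$

**Proof.** *Upper bound.* Let $A$ be feasible, let (4) hold, and let $\mathbf v^*$ be a minimum cover, of size $k$. We may assume that $\varepsilon$ is small. Put

$$\eta=\varepsilon^2,\qquad\beta=k(2\lambda\ln\ln m+2),\qquad M=5\eta^{-2}\lambda\beta\ln n .$$

At points of cost at most $\beta$ we have $|F-\Phi|\le\eta(\Phi+M)$. In particular $\Phi(\mathbf v^*)\le M$.

Let $S$ be the current greedy set, so that $F(S)$ is the number of uncovered rows. Suppose that $|S|\le\beta-k$ and $Y=\ln(F(S)/M)\ge1$. Put $\mathbf d=(\mathbf v^*-S)_+$ and $s=\varepsilon/Y$. By Hölder's inequality,

$$\Phi(S+s\mathbf d)\le\Phi(S)^{1-s}\Phi(S+\mathbf d)^s\le(1+O(\eta))F(S)^{1-s}M^s=(1+O(\eta))e^{-\varepsilon}F(S).$$

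So $F(S)-F(S+s\mathbf d)\ge(\varepsilon-O(\varepsilon^2))F(S)$.

For $j\notin S$, the number of new rows covered by $j$ equals $-\lambda^{-1}\partial_jF(S)$. By Lemma 1, some column of $\mathbf v^*$ therefore covers at least $(1-O(\varepsilon))YF(S)/(\lambda k)$ new rows. The next greedy step either finishes the cover or multiplies $Y$ by at most $1-(1-O(\varepsilon))/(\lambda k)$. Initially $Y\le\ln m$. Hence after at most

$$(1+O(\varepsilon))\lambda k\ln\ln m+1\le\beta-k$$

steps, at most $eM$ rows remain.

Every step covers at least a fraction $1/k$ of the remaining rows, and at least one row. So at most $k\ln(eM/k)+k+1$ further steps are needed. Finally,

$$\ln(eM/k)\le\ln\ln n+\varepsilon\lambda\ln\ln m+O_{\varepsilon,p}(1).$$

Rescaling $\varepsilon$ gives (a).

*Lower bound.* Fix a large integer $r$ and put $\alpha=1/r$. Limits are taken as $n\to\infty$. The columns come in classes. Each class consists of $\lfloor\sqrt n\rfloor$ columns with identical probabilities, and all unspecified probabilities are zero. There are $k=(r+1)\lceil\ln^2n\rceil$ *main* classes. One column from each will give a cover. The rows are of two kinds, which produce the two terms of the bound.

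*Layers.* Let $y_t=\frac12(1+\alpha)^{1-t}\ln n$ for $1\le t\le\tau$, where $\tau$ is the last index with $y_\tau\ge(\ln n)^\alpha$. Then $\tau\ge(1-\alpha-o(1))\,r\ln\ln n$. Put

$$m_t=k\lceil e^{y_t}\rceil,\qquad d_t=\Bigl\lceil\frac{(1+\alpha)y_t}\ell\Bigr\rceil,\qquad\rho_t=\frac{(1+\alpha)^4y_t}{\lambda k}=o(1).$$

Layer $t$ has $m_t$ rows, divided into $k$ equal parts. Part $i$ has probability $p$ in the main classes $i+1,\dots,i+d_t$ modulo $k$. For each $t$ there is also a class of columns *of type $t$*. It has probability $\rho_t$ on layer $t$ and probability $(1+\alpha/2)\rho_t$ on layers $1,\dots,t-1$.

*Blocks.* This part follows Johnson's example [11]. Each main class has probability $p$ on its own block of $B_2=\lfloor\ln n/(4(r+1)\ln(1/p))\rfloor$ new rows. Divide the main classes into groups of $r+1$. Cut the union of the blocks of a group into *slices*: when $w$ rows of each block are unassigned, the next slice takes $\lceil w/r\rceil$ of them from each block. Each slice has its own class of columns, with probability $p$ on it. One cut multiplies $w+r$ by at least $1-1/r$, so a group has at least $(r-1)\ln(B_2/r)$ slices.

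There are fewer than $n$ rows and fewer than $n$ columns. Pad with zero columns. With probability tending to 1 the following hold.

1. Every block and every slice is fully covered by some column of its class. Indeed, a single column does this with probability at least $n^{-1/4}$.
2. $C(A)\le k$. To see this, take from each main class the first column that covers its block. This choice is independent of the layers. The expected number of layer rows missed is $\sum_tm_t\sigma^{d_t}\le2k\tau e^{-\alpha y_\tau}=o(1)$.
3. Each layer row is covered by at least a fraction $\rho_\tau/2$ of the columns of type $\tau$. So for any set of layer rows, some column covers at least a fraction $\rho_\tau/2$ of it.
4. Let $S$ be any set of at most $k^2$ typed columns, and let $j\notin S$. Consider the number of layer rows missed by $S$, and the number of these covered by $j$. Each differs from its mean $\mu$ by at most $\mu/\ln n+\ln^7n$. This follows from (5) with $L=(k^2+1)\ln n$.

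For a fixed set $S$ of typed columns, let $u_t$ be the expected number of rows of layer $t$ that it misses. This is a deterministic function of $S$, which we evaluate at the current greedy set. Put $u_{<t}=\sum_{s<t}u_s$. The mean numbers of new layer rows covered by a column of type $t$ and by a main column are, respectively,

$$\gamma_t=\rho_t\bigl(u_t+(1+\alpha/2)u_{<t}\bigr),\qquad\gamma_*=\sum_s\frac{pd_s}ku_s=\frac{1+o(1)}{(1+\alpha)^3}\sum_s\rho_su_s .$$

Let $Q=\exp\sqrt{y_\tau}$. The *first phase* lasts while $S$ consists of at most $k^2$ typed columns and $\sum_tu_t\ge Q$. In this phase $\gamma_\tau\ge\rho_\tau Q$ exceeds every power of $\ln n$, while any column covers $O(\ln n)$ block rows. By property 4, the mean for the chosen column is at least $(1-o(1))\max_t\gamma_t$.

Since $\gamma_{t-1}\ge(1+\alpha)\rho_tu_{<t}$ for $t\ge2$, it follows that

$$u_{<t}\le3r\,u_t\quad\text{whenever a column of type $t$ is about to be chosen.}\tag{10}$$

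Consider the first moment at which a type greater than $t$ is about to be chosen. Let $n_t$ be the number of columns of type $t$ taken so far. Applying (10) to the greater type gives $m_t(1-\rho_t)^{n_t}=u_t\le3rm_{t+1}$. Hence

$$(1-\rho_t)^{n_t}\le6re^{-\alpha y_{t+1}},\qquad n_t\ge(1-o(1))\frac{\alpha\lambda k}{(1+\alpha)^5}.\tag{11}$$

The quotient $u_{<t}/u_t$ never increases when a typed column is added. By (10) it was at most $3r$ before the first column of type $t$. Each column of that type multiplies it by at most $(1-\rho_t)^{\alpha/2}$. So by (11),

$$u_{<t}=o(u_t/\ln n)\quad\text{once a type greater than $t$ has been chosen.}\tag{12}$$

We claim that every column chosen in the first phase is typed. Let $t$ be the largest type in $S$, with $t=0$ if $S$ is empty, and let $t'=\min\{t+1,\tau\}$. Split $\sum_s\rho_su_s$ into three parts.

- The terms with $s<t-1$ contribute $o(\gamma_{t'})$, by (12) for $t-1$ and because $\rho_1/\rho_\tau\le\ln n$.
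- The terms with $s>t'$, if any, contribute $o(\gamma_{t'})$. Indeed, in that case $u_{t'}=m_{t'}$, and $\sum_{s>t'}m_s=o(m_{t'})$.
- In the other terms $\rho_s\le(1+\alpha)^2\rho_{t'}$, so they contribute at most $(1+\alpha)^2\gamma_{t'}$.

Thus $\gamma_*\le(1+o(1))\gamma_{t'}/(1+\alpha)$, and no main column is chosen. Slice columns cover no layer rows, so the claim holds.

If the phase ends with $|S|>k^2$, then (b) already holds. Otherwise it ends with $\sum_tu_t<Q<m_\tau$, so type $\tau$ has been chosen. By (11), the phase has taken at least

$$(\tau-1)(1-o(1))\frac{\alpha\lambda k}{(1+\alpha)^5}\ge(1-O(\alpha))\lambda k\ln\ln n\tag{13}$$

steps. At its end no block row is covered, and by property 4 at most $2Q$ layer rows remain.

In the rest of the run, call a group *spoiled* if one of its main columns is chosen while some of its block rows are uncovered. Until this happens, property 1 implies that its block rows are covered one whole slice at a time.

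Consider a step that spoils a group, and suppose that it covers $g$ new rows. Suppose that the first uncovered slice of the group was cut when $w$ rows per block were unassigned. The main column covers at most $w$ new block rows. A column of that slice covers at least $(1+1/r)w$ new rows, so $g\ge(1+1/r)w$. The step therefore covers at least $g/(r+1)>0$ layer rows. By property 3, this is at least a fraction $\rho_\tau/(2r+2)$ of the remaining layer rows. So the number of spoiled groups is at most

$$1+\frac{(2r+2)\ln(2Q)}{\rho_\tau}=O_{r,p}\bigl(k/\sqrt{y_\tau}\bigr)=o(k).$$

Each other group takes one step per slice. This gives at least

$$(1-o(1))\frac{r-1}{r+1}\,k\ln(B_2/r)\ge(1-O(\alpha))\,k\ln\ln n$$

further steps. Adding (13), using $C(A)\le k$ and taking $r$ large proves (b). ∎
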